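# Absence of phase separation and quasi-stationary hyperuniformity in the exclusion process conditioned on high activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nearest-neighbour symmetric exclusion process biased on its activity or current, in the limit of long time followed by large volume. For every bias towards higher activity, and in every dimension, we prove that the scaled cumulant generating function per site is strictly concave in the density, so that there is no phase separation. Two consequences follow on the torus, at every density. The quasi-stationary law, which is the law of the configuration at the final time, is hyperuniform. In the stationary state of the driven process, the cost per site of a density inhomogeneity diverges with its length scale. With equilibrium reservoirs at the boundary, the stationary variance of the total particle number is also subextensive. For a current bias, the two torus results hold at every density that is not interior to a linear part of the generating function. We do not exclude such parts, but we show that their length vanishes with the bias.

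## I. Introduction

A Markov process conditioned on an atypical value of a time-integrated observable behaves, for long times, like another Markov process, called the *driven process*. Chetrite and Touchette constructed this process in general [1] and characterized it by variational principles and optimal control [2]. They end [2] with a question that goes back to Evans [3]: can an extended many-particle system out of equilibrium be obtained by conditioning an equilibrium one? To address it, one has to know what a conditioned many-particle system looks like at large volume, where the spectral gap closes and the dominant eigenvectors are unknown.

We consider this problem for the symmetric simple exclusion process (SSEP) in any dimension. For a bias towards higher activity, of any strength, we show that the system does not phase separate and that its large-scale density fluctuations are anomalously small. For the current, we reduce the corresponding statements on the torus to a concavity property of the generating function. The results are related to three lines of earlier work.

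### A. Hyperuniformity in biased ensembles

A particle system is *hyperuniform* if the variance of the number of particles in a large box is small compared with the volume of the box. Jack, Thompson and Sollich [4] predicted from fluctuating hydrodynamics that weak biases on the activity or current make diffusive systems hyperuniform. They conjectured that for the SSEP this phase persists at all strengths of the bias, and noted that they could not rule out an intervening transition; see also [5]. The exact evidence comes from one dimension, where the Bethe ansatz and free-fermion limits are available [6–8].

We prove versions of this prediction without integrability or a small parameter. On the torus, our variance bound concerns the law at either end of the conditioning interval. For the law in the middle of the interval, which is the one considered in [4], we prove a large deviation bound on the torus and a variance bound for the total particle number of an open system. We do not obtain the predicted linear vanishing of the structure factor.

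### B. Quantum spin systems

The activity-biased SSEP is the spin-1/2 XXZ ferromagnet with easy-plane anisotropy $0<\Delta<1$. Yang and Yang [9] proved that its ground state energy is convex in the magnetization, and solved the one-dimensional case. Theorem 1 below gives *strict* convexity, that is, a magnetization curve without jumps. We know of no earlier proof of this over the whole range of magnetizations for $d\ge2$.

### C. Stable polynomials

Our main tool is the Lee–Yang property of the XXZ semigroup, due to Suzuki and Fisher [10] and recently developed in [11,12]. For the unbiased SSEP it is the strong Rayleigh property of Borcea, Brändén and Liggett [13], which makes particle numbers into sums of independent Bernoulli variables [14]. We also use Gurvits's capacity inequality [16] and a discrete form of Ekeland's variational principle [17].

The Lee–Yang property alone cannot give our results. It also holds at zero bias, where the generating function is flat and fluctuations are normal.

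## II. Conditioned and driven exclusion processes

### A. Tilted generator

Let $\mathbb T=(\mathbb Z/L\mathbb Z)^d$, with $d\ge1$ and $L\ge3$, and put $n=L^d$. In the SSEP on $\{0,1\}^{\mathbb T}$, each particle jumps at rate 1 to each empty neighbouring site. We write $N_B$ for the number of particles in a set $B$, and $\varrho_B=N_B/|B|$. The observable is
$$A_T=\frac1T\sum_{\text{jumps in }[0,T]}g(\nu),$$
where the unit vector $\nu$ is the direction of the jump. As in [2], conditioning on $A_T$ is represented by the biased ensemble, in which paths have the extra weight $e^{TkA_T}$.

Matrices are indexed by configurations. The row is the earlier configuration, so products are written in time order. We regard $\eta_x$ as a diagonal matrix. The matrix $u_x$ changes $\eta_x$ from 0 to 1, the matrix $v_x$ changes it from 1 to 0, and $H_{xy}=v_xu_y$ is a jump from $x$ to $y$. With $a_\nu=e^{kg(\nu)}$, the tilted generator is
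$$\mathcal L=\sum_{x,\nu}\big[a_\nu H_{x,x+\nu}-\eta_x(1-\eta_{x+\nu})\big].\tag{1}$$
We assume throughout that
$$a_\nu a_{-\nu}\ge1\ \text{ for all }\nu,\qquad c:=\sum_\nu(a_\nu-1)>0.\tag{2}$$
The main examples are:

- the *activity bias*, $a_\nu=a>1$ for all $\nu$;
- the *current bias*, $a_\nu=e^{k\nu_1}$ with $k\neq0$.

### B. Driven process

Let $\Lambda_N$ be the dominant eigenvalue of $\mathcal L$ on configurations with $N$ particles. It is the scaled cumulant generating function of $A_T$. Let $l$ and $r$ be the corresponding left and right eigenvectors, each normalized to be a probability distribution.

The driven process has rates $a_\nu r(\eta')/r(\eta)$ and stationary law
$$\pi(\eta)=\frac{l(\eta)r(\eta)}{\langle l,r\rangle}.$$
In the biased ensemble started from the uniform law, $r$, $\pi$ and $l$ are the limits as $T\to\infty$ of the laws at times $0$, $T/2$ and $T$. We call $l$ the *quasi-stationary law*.

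### C. Thermodynamic limit

**Proposition 1.** *Assume (2). There is a concave function $\lambda$ on $[0,1]$ such that $\max_N|\Lambda_N/n-\lambda(N/n)|\to0$ as $L\to\infty$. It satisfies*
$$c\rho(1-\rho)\le\lambda(\rho)\le c\min(\rho,1-\rho).\tag{3}$$
*Moreover, $\lambda(\rho)/c\to\rho(1-\rho)$ uniformly as $c\to0$.*

If $\rho$ is interior to an interval on which $\lambda$ is affine, let $F(\rho)$ be the largest such closed interval. Otherwise let $F(\rho)=\{\rho\}$. Thus $F(\rho)$ is the range of densities into which the system can separate at no extensive cost. We write $|F(\rho)|$ for its length.

## III. Density fluctuations

### A. Main ideas

A density inhomogeneity on a large scale persists for a long time, because particles are conserved. If $\lambda$ is strictly concave, the inhomogeneity loses weight during all of that time, so its cost per site diverges with its scale. For sums of independent Bernoulli variables, such a tail bound implies a variance bound.

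The main difficulty is strict concavity, which we treat as a control problem. Suppose that $\lambda$ has a linear part. We insert sparse local controls that favour its two endpoints over its midpoint, until no further local gain is possible. The resulting optimality conditions force the state at the midpoint to have exactly two macroscopic densities. This produces a complex zero that the Lee–Yang property forbids.

### B. Absence of phase separation

**Theorem 1.** *For the activity bias, with any $a>1$ and any $d\ge1$, the function $\lambda$ is strictly concave on $[0,1]$.*

Up to an additive constant, $-\mathcal L/2a$ is the Hamiltonian $-\sum_{\langle xy\rangle}(S^1_xS^1_y+S^2_xS^2_y+\Delta S^3_xS^3_y)$ with $\Delta=1/a$. This gives the statement about the XXZ model in Sec. I B. The proof is in Appendix C.

### C. Hyperuniformity

Divide $\mathbb T$ into $\lfloor L/R\rfloor^d$ cubes of side $R$ and a remainder. Let $D_{R,\delta}$ be the event that the average over these cubes of $\operatorname{dist}(\varrho_B,F(\rho))$ exceeds $\delta$.

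**Theorem 2.** *Assume (2), and let $N/n\to\rho\in(0,1)$.*

*(a) For $P=l$ or $r$, and $B$ a cube of side $R$,*
$$\limsup_{R\to\infty}\limsup_{L\to\infty}\frac{\operatorname{Var}_P(N_B)}{R^d}\le|F(\rho)|.\tag{4}$$

*(b) For $P=l$, $r$ or $\pi$, and every $\delta>0$,*
$$\lim_{R\to\infty}\limsup_{L\to\infty}\frac1n\ln P(D_{R,\delta})=-\infty.\tag{5}$$

*For the activity bias, $F(\rho)=\{\rho\}$ for all $\rho$, so $l$ and $r$ are hyperuniform at every density.*

When the right side of (4) vanishes, the structure factors of $l$ and $r$ also vanish at small wavevector; see Appendix B 2.

For the current bias, $F(\rho)=\{\rho\}$ at the density that maximizes $\lambda(\rho)+\mu\rho$, for all but countably many chemical potentials $\mu\in(-c,c)$. Proposition 1 also gives $\sup_\rho|F(\rho)|\to0$ as $k\to0$. The left side of (4) therefore tends to zero as $k\to0$ at every density, although it equals $\rho(1-\rho)$ at $k=0$. This is the singular response to a weak bias predicted in [4].

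### D. Boundary reservoirs

Replace the torus by the box $\{1,\dots,L\}^d$. At each site of a nonempty set of boundary sites, let particles be created at rate $\alpha>0$ and removed at rate $\beta>0$. This is an equilibrium system, and its particle number has variance $n\alpha\beta/(\alpha+\beta)^2$.

**Theorem 3.** *Bias this system on the number of bulk jumps, with any $a>1$. In the stationary state of the driven process, the total particle number is distributed as a sum of independent Bernoulli variables. Its mean is $n/2+o(n)$ and its variance is $o(n)$.*

## IV. Conclusions

For the SSEP on the torus, conditioning and driving produce different kinds of states. The exclusion process driven by a uniform field has a uniform stationary law. More generally, a canonical Gibbs measure with a summable potential gives every configuration probability at least $e^{-Cn}$. By (5), $\pi$ violates this bound whenever $F(\rho)=\{\rho\}$.

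The driven rates are also unbounded, for every bias satisfying (2) and every $\rho\in(0,1)$. If the particles fill a slab, only $O(L^{d-1})$ jumps are possible. The equation $\mathcal Lr=\Lambda_Nr$ and (3) then force one of the driven rates to be at least of order $L$. This elementary remark concerns exceptional configurations, whereas (4) and Theorem 3 concern typical fluctuations.

Three problems remain open:

- Is $\lambda$ strictly concave for a current bias of fixed strength? Our proof uses the symmetry of $\mathcal L$.
- Does (4) hold for $\pi$?
- Does the structure factor vanish linearly?

## Appendix A: Stable polynomials

Call a polynomial *stable* if it is identically zero or has no zero when all its variables have positive real part. Stability is preserved by products, identification of variables, differentiation, setting a variable to zero, and limits of bounded degree [15]. By Hurwitz's theorem, the same holds when the coefficients depend holomorphically on a parameter in a connected open set. In that case the two alternatives refer to all values of the parameter at once.

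A matrix $M$ is stable if its symbol
$$\sum_{\eta,\eta'}M(\eta,\eta')\prod_xz_x^{1-\eta_x}w_x^{\eta'_x}$$
is stable. Row vectors carry only the variables $w$, and column vectors only the variables $z$. Multiplying two matrices amounts to identifying the two inner variables at each site and extracting the coefficient of their first power. Products and tensor products of stable matrices are therefore stable.

The following are stable for $\operatorname{Re}y>0$.

- The row and column vectors $y^{N}$, and the indicator $1_N$ of the $N$-particle sector, whose symbol is an elementary symmetric polynomial.
- The matrices $e^{h\eta_x}$ for real $h$, $1+yu_x$, $1+yv_x$ and $u_x+y+y^2v_x$. Their symbols are $z+e^hw$, $z+w+yzw$, $z+w+y$ and $(z+y)(w+y)$.
- The matrix $1+h(aH_{xx'}+a'H_{x'x}+2\Delta\eta_x\eta_{x'})$, for $a,a'>0$, $0\le\Delta\le\sqrt{aa'}$ and small $h>0$.

For the last item, a quadratic form with nonnegative coefficients is stable if its matrix has only one positive eigenvalue [15]. Here the matrix is $4\times4$, nonnegative and traceless, so a negative determinant suffices. By Heron's formula, the determinant is negative when $1$, $\sqrt{1+2h\Delta}$ and $h\sqrt{aa'}$ are the sides of a nondegenerate triangle, which they are.

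Taking $\Delta=0$, $ha=\theta$ and $a'\to0$ shows that $1+\theta H_{xx'}$ is stable for all $\theta\ge0$. By Trotter's formula and (2), $e^{t\mathcal L}$ is stable. Hence so are $l$ and $r$.

The symbols of $l$ and $r$ are homogeneous. For any set $A$, the generating function of $N_A$ therefore has only real zeros, so $N_A$ is distributed as a sum of independent Bernoulli variables. Any such sum $S$, with parameters $p_j$, satisfies, for $\theta>2$,
$$\ln\mathbb Ee^{\theta S}+\ln\mathbb Ee^{-\theta S}=\sum_j\ln\big[1+4p_j(1-p_j)\sinh^2\tfrac\theta2\big]\ge4(\theta-2)\operatorname{Var}S.\tag{A1}$$

A *network* $\mathcal N$ is a time-ordered product of stable, nonnegative, number-conserving matrices with positive diagonal. Put $Z_N=1_N\mathcal N1_N$. Let $\omega(X)$ be the same expression with the matrices $X$ inserted at specified times, divided by $Z_N$. For space-time points $p,q$, put $G(p,q)=\omega(v_pu_q)$.

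**Lemma 1.** *For every network:*

*(a) $Z_N$ is log-concave in $N$;*

*(b) $G(p,q)G(q,p)\le1/4$;*

*(c) $\omega\big(\prod_{j=1}^mv_{p_j}u_{q_j}\big)\le\big(m\max_{i,j}G(p_i,q_j)\big)^m$.*

*Proof.* (a) The polynomial $\sum_NZ_N(yy')^N$ is stable, so $\sum_N Z_Ny^N$ has only real zeros.

(b) Insert $u+y+y^2v$ at $p$ and $u+y'+y'^2v$ at $q$. The result, $y^2G(p,q)+yy'+y'^2G(q,p)$, is stable, so its discriminant is nonnegative.

(c) Insert $1+yv$ at each $p_j$ and $1+y'u$ at each $q_j$. The result is a stable polynomial in $yy'$ with constant term 1. It thus equals $\prod_{j\le m}(1+b_jyy')$ with $b_j\ge0$ and $\sum_jb_j=\sum_{i,j}G(p_i,q_j)$. The quantity to be bounded is $\prod_jb_j$, and the arithmetic–geometric mean inequality applies. ∎

Part (c) is an analogue of Newman's inequalities for Lee–Yang ferromagnets [18].

Gurvits's inequality [16] concerns a stable homogeneous polynomial $P$ of degree $n$ in $n$ variables, with nonnegative coefficients. It states that the coefficient of $t_1\cdots t_n$ is at least $(n!/n^n)\inf_{t>0}P(t)/\prod_it_i$.

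Apply it to the product of the symbols of two stable, translation-invariant probability vectors $f,f'$ with $N$ particles. Jensen's inequality shows that the infimum is at least 1, so
$$\langle f,f'\rangle\ge e^{-n}.\tag{A2}$$
In particular, $e^{-n}1_Ne^{t\mathcal L}1_N$ is supermultiplicative in $t$. Hence
$$e^{t\Lambda_N}\le\max_\eta(e^{t\mathcal L}1_N)(\eta)\le1_Ne^{t\mathcal L}1_N\le e^{n+t\Lambda_N}.\tag{A3}$$

## Appendix B: Thermodynamic limit and fluctuations

### 1. Proof of Proposition 1

Write $\mathcal L=\mathcal G+U$, where $\mathcal G$ generates the exclusion process with rates $a_\nu$ and
$$U=\sum_{x,\nu}(a_\nu-1)\eta_x(1-\eta_{x+\nu}).$$
On the torus, $\sum_x\eta_x(1-\eta_{x+\nu})$ is the same for $\nu$ and $-\nu$. Thus $0\le U\le c\min(N,n-N)$. The identity $\Lambda_N=l(U)$, and Jensen's inequality under the uniform stationary law of $\mathcal G$, give
$$cN(n-N)/n\le\Lambda_N\le c\min(N,n-N).$$
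Let $\lambda_L$ interpolate $\Lambda_N/n$ linearly. By Lemma 1(a) it is concave, and hence $c$-Lipschitz.

We next compare two generators of the form (1), on graphs with the same $n$ vertices and degrees at most $2d$, that differ on at most $\varepsilon n$ edges. We claim that, for fixed $t$ and uniformly in $\eta$,
$$\big|\ln(e^{t\mathcal L}1)(\eta)-\ln(e^{t\mathcal L'}1)(\eta)\big|\le n\gamma_t(\varepsilon),\qquad\lim_{\varepsilon\to0}\gamma_t(\varepsilon)=0.\tag{B1}$$

Use the Feynman–Kac formula, and run the two exclusion processes with the same Poisson clocks on common edges. Only a ring on one of the other edges can increase the number of discrepancies, and it adds at most two. If there are at most $\delta n$ such rings, the two integrals of $U$ differ by at most $Ct(\varepsilon+\delta)n$. The opposite event has probability at most $(Ct\varepsilon/\delta)^{\delta n}$, and both integrals are always bounded by $Ctn$. The choice $\delta=|\ln\varepsilon|^{-1/2}$ proves (B1).

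Take for $\mathcal L'$ the system in which each cube of side $R$ is closed into its own torus and the remaining sites are isolated. By (A3),
$$\ln(e^{t\mathcal L}1)(\eta)\le n+t\sum_BR^d\lambda_R(\varrho_B(\eta))+o(n),\tag{B2}$$
where $o(n)$ refers to $L\to\infty$ followed by $R\to\infty$. Concavity and (A3) give $\lambda_L\le\lambda_R+1/t+o(1)$.

For the reverse bound, distribute the particles evenly among the cubes and choose in each cube a configuration attaining the maximum in (A3). Then (B1) gives $\lambda_R\le\lambda_L+1/t+o(1)$. Since $t$ is arbitrary, $\lambda_L$ converges uniformly, and (3) follows.

Finally, let $\psi=r/\|r\|_2$. Then $0\le\Lambda_N=\langle\psi,U\psi\rangle-\mathcal E(\psi)$, where $\mathcal E$ is the Dirichlet form of the exclusion process with symmetric rates $(a_\nu+a_{-\nu})/2\ge1$. Hence $\mathcal E(\psi)\le cn$.

By translation invariance, every local limit of $\psi^2$ as $L\to\infty$ and then $c\to0$ is exchangeable, with density $\rho$. By de Finetti's theorem, it gives $\eta_0(1-\eta_\nu)$ a mean of at most $\rho(1-\rho)$. Thus $\lambda(\rho)/c\to\rho(1-\rho)$, and the Lipschitz bound makes the convergence uniform. ∎

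For the activity bias, let $\mathcal L_B$ contain the bonds inside a cube $B$ of side $R$. This symmetric matrix differs from the torus generator by $O(R^{d-1})$ in norm. Its largest eigenvalue at density $\varrho$ is therefore, uniformly in $\varrho$,
$$R^d\big(\lambda(\varrho)+o(1)\big).\tag{B3}$$

### 2. Proof of Theorem 2

A probability measure on $[0,1]$ with mean $\rho$ gives equality in Jensen's inequality for $\lambda$ only if it is supported in $F(\rho)$. By compactness there is thus $\kappa>0$, independent of $R$, such that for large $L$ the average of $\lambda(\varrho_B)$ over the cubes is at most $\lambda(\rho)-\kappa$ on $D_{R,\delta}$.

Since $r=e^{-t\Lambda_N}e^{t\mathcal L}r\le e^{-t\Lambda_N}e^{t\mathcal L}1$, summing (B2) over configurations gives
$$r(D_{R,\delta})\le\exp[2n-t\kappa n+o(n)].$$
As $t$ is arbitrary, (5) holds for $r$. Transposing $\mathcal L$ exchanges $a_\nu$ and $a_{-\nu}$, so (5) holds for $l$. By (A2), $\pi\le e^nr$, so it holds for $\pi$.

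For (4), fix $\theta>2$ and $\delta>0$. Take $R$, and then $L$, so large that $P(D_{R,\delta})\le e^{-\theta n}$. If $A$ is a union of cubes, then outside $D_{R,\delta}$
$$\big|N_A-\rho|A|\big|\le|A||F(\rho)|+\delta n.$$
By (A1),
$$4(\theta-2)\operatorname{Var}_P(N_A)\le2\theta\big(|A||F(\rho)|+\delta n\big)+2\ln2.$$

Now include each cube in $A$ independently with probability $1/2$. The mean of $\operatorname{Var}_P(N_A)$ is at least $\frac14\sum_B\operatorname{Var}_P(N_B)$, and the mean of $|A|$ is at most $n/2$. By translation invariance,
$$\limsup_{L\to\infty}\frac{\operatorname{Var}_P(N_B)}{R^d}\le\frac{\theta}{\theta-2}\big(|F(\rho)|+2\delta\big).$$
Let $R\to\infty$, then $\theta\to\infty$ and $\delta\to0$. The last assertion of the theorem follows from Theorem 1. ∎

Stable laws have negative pair correlations [13], so $C(x)=-\operatorname{Cov}_P(\eta_0,\eta_x)\ge0$ for $x\ne0$. For $L\ge2R$ and $|q|_1\le1/R$, the structure factor therefore obeys
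$$S(q)=\sum_{x\ne0}C(x)(1-\cos q\cdot x)\le2\sum_{x\ne0}C(x)\min\Big(1,\frac{|x|_\infty}R\Big)\le\frac{2\operatorname{Var}_P(N_B)}{R^d}.$$

### 3. Proof of Theorem 3

Let $\mathcal L$ now be the tilted generator of the open system. The generating function $\pi(y^{2N})$ is the normalized limit, as $T\to\infty$, of
$$(1\,y^N)\,(y^{-N}e^{T\mathcal L}y^N)\,(y^Ne^{T\mathcal L}y^{-N})\,(y^N1).$$
The conjugations only multiply the reservoir terms $u_x$ and $v_x$ by $y^{\pm1}$. Every factor is therefore stable for $\operatorname{Re}y>0$. So $\pi(y^{2N})$ has no zero there, which gives the Bernoulli representation.

Conjugation by $(\alpha/\beta)^{N/2}$ makes $\mathcal L$ symmetric, and $\pi=\psi^2$ for its normalized dominant eigenvector $\psi$. The reservoir terms have norm $O(n/L)$. By Theorem 1 and particle–hole symmetry, $\lambda$ has its unique maximum at $1/2$. By (B3), the dominant eigenvalue is $n\lambda(1/2)+o(n)$.

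Let $b_N\le1$ be the norm of the $N$-particle component of $\psi$. For $|N-n/2|>\delta n$ and large $L$, the eigenvalue equation and (B3) give
$$b_N\le\frac{C_\delta}{L}\max(b_{N-1},b_{N+1}).$$
Iterating, $b_N\le(C_\delta/L)^{|N-n/2|-\delta n}$. Hence $\pi(e^{\pm3(N-n/2)})\le(n+1)e^{3\delta n}$. Since $\delta$ is arbitrary, this gives the mean, and (A1) with $\theta=3$ gives the variance. ∎

## Appendix C: Proof of Theorem 1

Put $K_{xy}=H_{xy}+H_{yx}$, so that
$$\mathcal L=\sum_{\langle xy\rangle}\big(aK_{xy}+2\eta_x\eta_y-\eta_x-\eta_y\big).$$
Suppose that $\lambda$ is affine on a maximal interval $[\rho_-,\rho_+]$ with $\rho_-<\rho_+$. By (3), this interval is not $[0,1]$. Let $\rho_0$ be its midpoint, and choose $N_-,N_0,N_+$ in arithmetic progression with $N_i/n\to\rho_i$. The index $i\in\{-,0,+\}$ refers to these three sectors.

### 1. A locally optimal control

Take $T=L$. For a network on $[0,T]$, define
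$$\Phi=2\ln Z_0-\ln Z_+-\ln Z_-.$$
Lemma 1(a) gives $\Phi\ge0$. For the network $e^{T\mathcal L}$, (A3) and our supposition give $\Phi=o(nT)$.

A *gate* is a matrix $e^{h\eta_x}$, or a matrix $1+\theta H_{xy}$ with $\theta\ge0$ and $x,y$ neighbours. Let $\kappa=\min(1,(a-1)/2)$. A *$J$-move* at $(x,t)$ changes the network inside the window $(x+[-J,J]^d)\times[t-1,t+1]$ as follows:

- it inserts at most $J$ gates, with $|h|\le J$ and $\theta\le J$;
- on one bond $yz$ and during one time interval, it may add $\kappa\eta_y\eta_z$, $-\kappa\eta_y\eta_z$ or $-\kappa K_{yz}$ to the generator.

Moves preserve stability. This is where we need $a>1$.

Starting from $e^{T\mathcal L}$, perform $J$-moves in disjoint windows for as long as one of them lowers $\Phi$ by more than $1/J$. The procedure stops after $M\le J\cdot o(nT)$ moves. Let $J\to\infty$ so slowly that $MJ^{d+2}=o(nT)$, and let $\omega_L^i$ be the functionals of the final network. Every $J$-move $A$ whose window meets no earlier window then satisfies
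$$\omega^0_L(A)^2\ge e^{-1/J}\,\omega_L^+(A)\,\omega_L^-(A).\tag{C1}$$

We also have
$$\ln Z_i\ge T\Lambda_{N_i}-n-CJ^2M=T\Lambda_{N_i}-o(nT).\tag{C2}$$
To see this, bound the boundary vectors below by $l$ and $r$, and each gate below by $e^{-J}$ times the identity. Then use (A2) and Jensen's inequality under the stationary driven process, whose mean jump rate across any bond is at most $a$.

### 2. Choice of a typical point

Fix a sector. Let $l_t$ and $r_t$ be the vectors obtained from the parts of the final network before and after time $t$. Put $\pi_t=l_tr_t/Z$ and $\psi_t=\sqrt{\pi_t}$. If $\mathcal L_t$ is the generator at time $t$, which is symmetric, the probability flow is
$$Q_t(\eta,\eta')=l_t(\eta)\mathcal L_t(\eta,\eta')r_t(\eta')/Z.$$
For a bond $b$, define
$$E_t(b)=\sum\Big(\sqrt{Q_t(\eta,\eta')}-\sqrt{Q_t(\eta',\eta)}\Big)^2,$$
where the sum is over unordered pairs related by a jump across $b$.

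Consider $\Theta_t=\frac12\sum_\eta\pi_t\ln(l_t/r_t)$. Writing $Q'$ for the reversed flow, we find between gates that
$$\dot\Theta_t=\frac{l_t\mathcal L_tr_t}Z-\frac12\sum_{\text{pairs}}(Q-Q')\ln\frac Q{Q'}\le\langle\psi_t,\mathcal L_t\psi_t\rangle-\sum_bE_t(b).$$
Here we used $l_t\mathcal L_tr_t/Z=\langle\psi_t,\mathcal L_t\psi_t\rangle+\sum_bE_t(b)$ and $(Q-Q')\ln(Q/Q')\ge4(\sqrt Q-\sqrt{Q'})^2$.

Across a gate $A$, the increment of $\Theta$ is the mean of $\ln A(\eta,\eta')$, plus half the sum of the conditional entropies of $\eta$ given $\eta'$ and of $\eta'$ given $\eta$. It is at most $J+\ln2$. Also $\Theta_T-\Theta_0\ge\ln Z-n$. With (C2), we obtain
$$\int_0^T\Big[\Lambda_{N_i}-\langle\psi_t,\mathcal L\psi_t\rangle+\sum_bE_t(b)\Big]dt=o(nT).\tag{C3}$$
Both the energy deficit and the sum in the integrand are nonnegative.

Averaging (B3) over translates of a cube $B$ of side $R$ gives the operator inequality
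$$\mathcal L\le\sum_x\lambda(\varrho_{B+x})+n\varepsilon_R,\qquad\varepsilon_R\to0.$$
Let $\ell$ be the affine function that equals $\lambda$ on $[\rho_-,\rho_+]$. Then $\sum_x\ell(\varrho_{B+x})=\Lambda_{N_i}+o(n)$. By (C3), the space-time average of $\pi_t[(\ell-\lambda)(\varrho_{B+x})]$ tends to zero as $L\to\infty$ and then $R\to\infty$.

The function $\ell-\lambda$ is positive outside $[\rho_-,\rho_+]$, and the mean density tends to $\rho_i$. The same conclusion therefore holds in sector $i$ with $\ell-\lambda$ replaced by $f_i$, where
$$f_0=\operatorname{dist}(\cdot,[\rho_-,\rho_+]),\qquad f_\pm=|\cdot-\rho_\pm|.$$

By Markov's inequality and a diagonal argument, we can choose rapidly increasing centred cubes $B_j$, and for each $L$ a space-time point, taken as the new origin, such that:

1. (C1) holds for all $J$-moves at the origin, and its window contains no earlier move.
2. $\limsup_L\omega_L^i(f_i(\varrho_j))\le2^{-j}$ for all $i$ and $j$, where $\varrho_j=\varrho_{B_j}$ at time 0.
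3. In sector 0, $E_0(b)\to0$ and $\int_{-1}^1E_t(b)\,dt\to0$ for every fixed bond $b$.

Applying (C1) to $e^{h\eta_x}$, with small $h$ of either sign, gives
$$2\omega^0_L(\eta_x)-\omega^+_L(\eta_x)-\omega^-_L(\eta_x)\to0.\tag{C4}$$

### 3. Infinite-volume limit

Fix $B=B_j$ with $j$ large. Since $[\rho_-,\rho_+]\ne[0,1]$, property 2 and (C4) show that $\omega^0_L(0<N_B<|B|)$ stays bounded away from zero.

Call a path *quiet* if no particle crosses the boundary of $B$ during $[-\tau,\tau]$. The mean jump rate across a bond is at most $a+E_t(b)$. By property 3, for small $\tau$ the probability of a quiet path with $0<N_B<|B|$ also stays bounded away from zero.

On quiet paths the cube evolves by $e^{s\mathcal L_B}$, up to a bounded factor from the diagonal boundary terms. For $s>0$, this matrix has positive entries between any two configurations with the same particle number. Fix the configurations at times $\pm\tau$ and the path outside $B$. Each of the following insertions then changes the weight of quiet paths by a factor bounded above and below by positive constants depending only on $B$, $\tau$ and $a$:

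- (Q1) a matrix unit $|\xi\rangle\langle\xi'|$ on $B$ at time 0, where $\xi$ and $\xi'$ have $N_B$ particles;
- (Q2) a pair $v_pu_q$ with $p,q\in B\times[-\tau/2,\tau/2]$, provided $0<N_B<|B|$.

By (Q2), $G(p,q)$ in sector 0 is bounded below on this region, uniformly in large $L$. By Lemma 1(b) it is also bounded above. Lemma 1(c) then bounds $\omega_L^0$ on any fixed product of gates $1+H_{xy}$ in the region. Since $\omega^\pm_L\ge1$ on these products, (C1) bounds $\omega_L^\pm$ as well.

Every number-conserving matrix unit on $B$ is dominated entrywise by such a product. Consequently all correlations
$$\omega_L^i\big(X_1(t_1)\cdots X_m(t_m)\big),\qquad t_1\le\dots\le t_m,$$
of number-conserving matrices on $B_j$ are bounded uniformly in $L$, for times in some interval $(-\tau_j,\tau_j)$.

A time derivative inserts a commutator with $\mathcal L$, which is supported in $B_{j+1}$. After decreasing $\tau_j$, the correlations are therefore uniformly Lipschitz. Along a subsequence they converge, for all $j$, to limits $\omega^i$. Matrices written without a time are inserted at time 0.

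### 4. The functional $\omega^0$ is a quantum state

We show that $\omega^0(X)=\lim_L\langle\psi_0,X\psi_0\rangle$ for every local matrix $X$. Both sides vanish on matrix units that change the particle number. So take $X=|\xi_0\rangle\langle\xi_m|$ on $B$, where consecutive configurations in $\xi_0,\dots,\xi_m$ differ by one jump. For a configuration $\zeta$ outside $B$, put
$$x_{ss'}(\zeta)=l_0(\xi_s\zeta)\,r_0(\xi_{s'}\zeta)/Z.$$

Fix $\varepsilon>0$. Let $W_s$ be the set of $\zeta$ for which $x_{s+1,s}/x_{s,s+1}\notin[1-\varepsilon,1+\varepsilon]$. Property 3 gives $\sum_{W_s}x_{s,s+1}\to0$.

By (Q1), the quiet contributions to $x_{0m}(\zeta)$ and $x_{m0}(\zeta)$ are at most $C(\tau)x_{s,s+1}(\zeta)$. By the bounds of the previous subsection, the other paths contribute $O(\tau)$ in total. Since $\tau$ is arbitrary, $\sum_{W_s}(x_{0m}+x_{m0})\to0$.

Outside $\bigcup_sW_s$, the ratio $x_{m0}/x_{0m}=\prod_sx_{s+1,s}/x_{s,s+1}$ is $1+O(\varepsilon)$. Finally, $\sqrt{x_{0m}x_{m0}}=\psi_0(\xi_0\zeta)\psi_0(\xi_m\zeta)$. Summing over $\zeta$ and letting $\varepsilon\to0$ proves the claim.

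### 5. Optimality conditions

Put $\mathcal D=\omega^++\omega^--2\omega^0$. We prove that
$$\mathcal D(\eta_x\eta_y)=0\quad\text{for all sites }x,y.\tag{C5}$$

We work in $B_j\times(-\tau_j,\tau_j)$ with $j$ large. Call a finite product $\Gamma$ of gates *balanced* if $\omega^+(\Gamma)=\omega^0(\Gamma)=\omega^-(\Gamma)$. The empty product is balanced. A balanced product gives equality in the limit of (C1), so we can differentiate that inequality around it.

*First order.* Let $\Gamma$ be balanced, with no gate at time $t$. Then
$$\mathcal D(\Gamma X(t))=0\quad\text{for every number-conserving matrix }X\text{ on a bond.}\tag{C6}$$

For $X=\eta_x$, add the gate $e^{h\eta_x}$ with either sign of $h$. For $X=\eta_x\eta_y$, add $\pm\kappa X$ to the generator during a short time $s$.

Adding the gates $1+\theta H_{xy}$ and $1+\theta H_{yx}$ shows that $\mathcal D(\Gamma X(t))\le0$ for $X=H_{xy}$ and for $X=H_{yx}$. Adding $-\kappa K_{xy}$ to the generator gives the opposite inequality for their sum.

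For the changes of generator, the error in the first-order expansion is $O(s^2)$ uniformly in $L$. In the last case it is bounded by the second factorial moment of the number of jumps, which is an integral of bounded correlations. The matrices just considered and the identity span all number-conserving matrices on the bond, so (C6) follows.

*Second order.* Let $\Gamma$ be balanced, with no gate at time 0. Consider the three laws at time 0 defined by $\omega^i(\Gamma\,\cdot)/\omega^i(\Gamma)$. Let $m_x$ be half the difference between the means of $\eta_x$ under the laws $+$ and $-$. Call $x$ *active* if $m_x\ne0$.

Adding the gates $\prod_xe^{h_x\eta_x}$ shows that the matrix $V=2\operatorname{Cov}^0-\operatorname{Cov}^+-\operatorname{Cov}^-$ is positive semidefinite. Its entries are
$$V_{xy}=2m_xm_y-\mathcal D(\Gamma\eta_x\eta_y)/\omega^0(\Gamma).$$
By (C6), $V_{xy}=2m_xm_y$ when $x$ and $y$ are equal or neighbours.

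Suppose that every site of $B_j$ is active. Then $V_{xy}/(2m_xm_y)$ is the Gram matrix of unit vectors, and neighbouring vectors coincide. All the vectors therefore coincide, so
$$\mathcal D(\Gamma\eta_x\eta_y)=0\quad\text{for all }x,y\in B_j.\tag{C7}$$

*Activating a site.* Suppose that $x$ is active and its neighbour $y$ is not. We add gates, arbitrarily close to the identity, that keep $\Gamma$ balanced and make $y$ active.

For a matrix $X$ on the bond, put $\phi(X)=(\omega^+-\omega^-)(\Gamma X(0))$. Then $\phi(1)=\phi(\eta_y)=0$ and $\phi(\eta_x)\ne0$. At least one of $\phi(\eta_x(1-\eta_y))$ and $\phi((1-\eta_x)\eta_y)$ is nonzero. Exchanging particles and holes in what follows if necessary, assume that
$$p=\phi(\eta_x(1-\eta_y))\ne0.$$

For small $\theta,\theta'>0$ and small real $b,b'$, the matrices
$$A=1+b\eta_x+\theta H_{xy},\qquad A'=1+b'\eta_x+\theta'H_{yx}$$
are products of gates. Choose $b$ so that $\phi(A)=0$, and then $b'$ so that $\phi(AA')=0$. These linear equations have small solutions because $\phi(\eta_x)\ne0$.

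Put $b''=b+b'+bb'$ and $Y=\theta H_{xy}+\theta'H_{yx}+\theta\theta'\eta_x(1-\eta_y)$. Direct multiplication gives
$$AA'=1+b''\eta_x+Y,\qquad A\eta_yA'=\eta_y+b''\eta_x\eta_y+Y.$$
Hence $b''=-\phi(Y)/\phi(\eta_x)$, and
$$\phi(A\eta_yA')=\frac{p}{\phi(\eta_x)}\big[\theta\phi(H_{xy})+\theta'\phi(H_{yx})+\theta\theta'p\big].$$
This is nonzero for suitable arbitrarily small $\theta$ and $\theta'$.

Now insert $A$ at time $-s$ and $A'$ at time $s$, with $s$ small. Readjust $b$, and then $b'$, so that $\omega^+$ and $\omega^-$ agree after each insertion. By (C6), applied twice, $\omega^0$ agrees with them too, so the new product is balanced. By continuity as $s\to0$, the site $y$ is active. Sites that were active remain so if the new gates are close enough to the identity.

By property 2, $B_j$ contains an active site for the empty product. Repeating the construction activates all of $B_j$, while changing the two-point functions at time 0 as little as we wish. Thus (C7) implies (C5).

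### 6. A forbidden zero

By property 2, (C4) and (C5),
$$\omega^0(\varrho_j)\to\rho_0,\qquad\omega^0(\varrho_j^2)\to\tfrac12(\rho_-^2+\rho_+^2).$$
Every limit of the law of $\varrho_j$ is supported in $[\rho_-,\rho_+]$. This law therefore converges to $\frac12(\delta_{\rho_-}+\delta_{\rho_+})$.

Let $\sigma_j=|B_j|^{-1}\sum_{x\in B_j}(u_x+v_x)$. The matrices $\sigma_j$ and $\varrho_j$ are symmetric, have norm at most 1, and their commutator tends to zero. Since $\omega^0$ is a state, their joint moments converge along a subsequence to those of a pair of bounded random variables $(\sigma,\varrho)$. The variable $\varrho$ takes the values $\rho_\pm$ with probability $1/2$ each.

Fix $\gamma>\pi/(\rho_+-\rho_-)$, put $\varepsilon=\gamma/|B_j|$, and define
$$P_j(h)=\omega^0\Big(\prod_{x\in B_j}\big[1+\varepsilon(u_x+v_x+h\eta_x)\big]\Big).$$
The product differs from $e^{\gamma(\sigma_j+h\varrho_j)}$ by $O(1/|B_j|)$ in norm. Locally uniformly in $h\in\mathbb C$,
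$$P_j(h)\to\mathbb E\,e^{\gamma(\sigma+h\varrho)}=c_-e^{\gamma h\rho_-}+c_+e^{\gamma h\rho_+},\qquad c_\pm>0.$$
The limit has a zero with imaginary part $\pi/[\gamma(\rho_+-\rho_-)]<1$.

On the other hand, each factor in the product has the symbol
$$w\big[(z+\varepsilon)(w^{-1}+\varepsilon)+1+\varepsilon h-\varepsilon^2\big].$$
For $\operatorname{Re}z>0$ and $\operatorname{Re}w>0$, the principal square root of $(z+\varepsilon)(w^{-1}+\varepsilon)$ has real part greater than $\varepsilon$. This follows from $\operatorname{Re}\sqrt{z_1z_2}\ge\sqrt{\operatorname{Re}z_1\operatorname{Re}z_2}$, which holds in the right half-plane. The square roots of $-(1+\varepsilon h-\varepsilon^2)$ have real parts $\pm\varepsilon\operatorname{Im}h/2+O(\varepsilon^2)$.

For large $j$, the symbol is therefore stable for $h$ in any fixed bounded rectangle inside the strip $|\operatorname{Im}h|<1$. Appendix A and $P_j(0)\ge1$ then show that $P_j$ has no zero in that rectangle. By Hurwitz's theorem, neither does its limit.

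This contradiction shows that $\lambda$ is affine on no interval, and so is strictly concave. ∎

## References

1. R. Chetrite and H. Touchette, Nonequilibrium Markov processes conditioned on large deviations, Ann. Henri Poincaré **16**, 2005 (2015).
2. R. Chetrite and H. Touchette, Variational and optimal control representations of conditioned and driven processes, J. Stat. Mech. P12001 (2015), arXiv:1506.05291.
3. R. M. L. Evans, Rules for transition rates in nonequilibrium steady states, Phys. Rev. Lett. **92**, 150601 (2004).
4. R. L. Jack, I. R. Thompson and P. Sollich, Hyperuniformity and phase separation in biased ensembles of trajectories for diffusive systems, Phys. Rev. Lett. **114**, 060601 (2015).
5. R. L. Jack and P. Sollich, Effective interactions and large deviations in stochastic processes, arXiv:1501.01154.
6. C. Appert-Rolland, B. Derrida, V. Lecomte and F. van Wijland, Phys. Rev. E **78**, 021122 (2008).
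7. V. Popkov, G. M. Schütz and D. Simon, J. Stat. Mech. P10007 (2010).
8. M. Vanicat, E. Bertin, V. Lecomte and E. Ragoucy, Mapping current and activity fluctuations in exclusion processes: consequences and open questions, arXiv:2011.02202.
9. C. N. Yang and C. P. Yang, Phys. Rev. **147**, 303 (1966); **150**, 321 and 327 (1966).
10. M. Suzuki and M. E. Fisher, J. Math. Phys. **12**, 235 (1971).
11. B. Wong, S. Bravyi, D. Gosset and Y. Liu, Lee-Yang tensors and Hamiltonian complexity, arXiv:2602.03605.
12. D. Wei, Generators of stability-preserving semigroups, spectral gaps, and classical ground-state computation, arXiv:2609.26802.
13. J. Borcea, P. Brändén and T. M. Liggett, Negative dependence and the geometry of polynomials, J. Amer. Math. Soc. **22**, 521 (2009).
14. T. M. Liggett, Distributional limits for the symmetric exclusion process, Stochastic Process. Appl. **119**, 1 (2009).
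15. Y.-B. Choe, J. G. Oxley, A. D. Sokal and D. G. Wagner, Homogeneous multivariate polynomials with the half-plane property, Adv. Appl. Math. **32**, 88 (2004).
16. L. Gurvits, Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials, Electron. J. Combin. **15**, R66 (2008).
17. I. Ekeland, On the variational principle, J. Math. Anal. Appl. **47**, 324 (1974).
18. C. M. Newman, Inequalities for Ising models and field theories which obey the Lee–Yang theorem, Commun. Math. Phys. **41**, 1 (1975).
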